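# Exact Worst-case Coverage of the Kolmogorov–Smirnov Band for Quantiles of Individual Treatment Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inverting Kolmogorov–Smirnov (KS) randomization tests gives a simultaneous lower band for the quantiles of individual treatment effects (ITEs). Du and Li (2026) found that, up to rounding, the same curve serves for the treated units, the control units and all units. Its guaranteed error is $\alpha$ for the first two targets but $2\alpha$ for the third. We determine the actual large-sample error of this curve for $\alpha<1/2$. Its worst case over all finite populations converges to exactly $\alpha$, under any allocation ratio and with no conditions on the potential outcomes. The Bonferroni factor is therefore asymptotically unnecessary. For the ITE quantiles of a superpopulation, the worst-case error converges to a limit that is strictly above $\alpha$ and at most $2\alpha$. As $\alpha\downarrow0$, this limit is asymptotic to $\kappa\alpha$ for an explicit constant $\kappa$, which equals $3/2$ for balanced designs and tends to $2$ for very unbalanced ones. Both results rest on a characterization of the thresholds at which a single population can attain the Makarov inequality: they form a tripod.

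## 1. Introduction

Quantiles of individual treatment effects (ITEs) describe how many units a treatment helps or harms, and by how much (Heckman et al., 1997). An experiment reveals only the marginal distributions of the two potential outcomes, so it can only bound these quantiles. The best bounds are due to Makarov (1982) and Rüschendorf (1982). Fan and Park (2010) developed inference for them in the treatment effect setting.

Design-based inference for ITE quantiles began with Caughey et al. (2023). Chen and Li (2024) sharpened it by building one prediction band for the treated units and one for the controls, and then pooling the two. As in Rigdon and Hudgens (2015), pooling costs a Bonferroni factor of two. The same factor appears in Kim et al. (2026) and in Du and Li (2026), who showed that the Kolmogorov–Smirnov (KS) statistic makes the band asymptotically sharp.

Du and Li (2026) also obtained closed forms showing that the two KS prediction bands are the same curve. Pooling leaves this curve essentially unchanged, yet doubles its stated error. This raises a question: what is the true worst-case error of the curve, and is there a target that needs the factor of two? The answer is not immediate. The two prediction bands fail on different events, and simultaneous coverage involves a supremum over two thresholds, whereas the KS critical value accounts for only one.

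We answer the question in large samples. For the experimental units, the worst-case error tends to $\alpha$, half the existing guarantee. For a superpopulation, the limit is at most $2\alpha$, and we find its exact constant at small levels. The constant $2$ is the smallest one valid for all designs and levels. The factor introduced for pooling is thus not needed for pooling, but it suffices for generalizing beyond the sample.

The key is that one population cannot attain many Makarov bounds at once. The bounds are known to be pointwise but not uniformly sharp (Firpo and Ridder, 2019), and attainment at a single threshold is well understood (Frank et al., 1987; Zhang and Richardson, 2024). We describe all patterns of simultaneous attainment on a finite support.

Our use of this description follows the distinction of Imbens and Manski (2004) between covering a parameter and covering its identified set. Firpo et al. (2023) give bootstrap bands for the bound functions. Imai and Okamoto (2026) give bands valid for each function lying between two bounds whose estimators are asymptotically linear. Ruiz and Padilla (2022) and Fava (2024) obtain finite-sample superpopulation bounds by adding a Dvoretzky–Kiefer–Wolfowitz (DKW) margin for each arm. None of these uses the restrictions on simultaneous attainment.

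Sections 2 and 3 set up the problem and recall the KS band. Section 4 characterizes simultaneous attainment. Sections 5 and 6 treat finite populations and superpopulations, Section 7 compares critical values, and Section 8 concludes. All proofs are in the supplementary material.

## 2. Framework and notation

Unit $i=1,\dots,n$ has real potential outcomes $Y_i(1)$ and $Y_i(0)$, and its ITE is $\tau_i=Y_i(1)-Y_i(0)$. A completely randomized experiment assigns $n_1$ units to treatment and $n_0=n-n_1$ to control. Let $m=n_1n_0/n$, and let $\hat F^{\mathrm t}$ and $\hat F^{\mathrm c}$ be the empirical distribution functions of the observed outcomes in the two arms.

The target is a distribution $P$ of $(Y(1),Y(0))$, in one of two settings.

- **Finite population (fp).** The potential outcomes are fixed, $P$ is their empirical distribution, and only the assignment is random.
- **Superpopulation (sp).** The pairs of potential outcomes are i.i.d. from $P$ and independent of the assignment.

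We write $F_1$, $F_0$ and $F_\tau$ for the distribution functions of $Y(1)$, $Y(0)$ and $\tau$ under $P$, and $F_\tau^{-1}(\beta)=\inf\{c:F_\tau(c)\ge\beta\}$. The standard Gaussian distribution function and density are $\Phi$ and $\phi$. Finally, $x_\alpha=\sqrt{\log(1/\alpha)/2}$, so that $e^{-2x_\alpha^2}=\alpha$.

## 3. Review of the KS band

For a margin $g\ge0$ and $\beta\in(0,1]$, define

$$
\hat D(c)=\sup_{b}\{\hat F^{\mathrm c}(b)-\hat F^{\mathrm t}(b+c)\},\qquad
L_g(\beta)=\inf\{c\in\mathbb R:\hat D(c)\le1-\beta+g\}. \tag{1}
$$

Thus $L_g(\beta)$ is the plug-in Makarov lower bound at quantile level $\beta-g$. Let $g_{n,\alpha}$ be the $1-\alpha$ quantile of the null distribution of the one-sided two-sample KS statistic without ties. Smirnov's limit theorem gives $\sqrt m\,g_{n,\alpha}\to x_\alpha$.

Take $g=g_{n,\alpha}$. Du and Li (2026, Theorems 5 and 6) show that $L_g$ is a $1-\alpha$ simultaneous prediction band for the ITE quantiles in either arm, and a $1-2\alpha$ simultaneous confidence band for those of all units. Their pooled KS interval for the $k$th smallest ITE $\tau_{(k)}$ is

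$$
\{c\in\mathbb R:c\ge L_g(\beta_k)\},\qquad \text{where } k/n\le\beta_k\le (k+1)/n. \tag{2}
$$

We study the simultaneous error probability

$$
e_n(P,g)=\Pr\{L_g(\beta)>F_\tau^{-1}(\beta)\text{ for some }\beta\in(0,1)\},
$$

with a superscript fp or sp to indicate the setting. Our main theorems need only the following condition, which does not involve the potential outcomes.

**Assumption 1.** The level satisfies $0<\alpha<1/2$. As $n\to\infty$, $n_1/n\to\lambda\in(0,1)$ and the nonrandom margins satisfy $\sqrt m\,g_n\to x_\alpha$.

## 4. Simultaneous attainment of the Makarov inequality

Call a pair of thresholds $w=(a,b)$ a *window*. It defines three sets of outcome pairs $(y_1,y_0)$:

$$
Q_1(w)=\{y_1\le a\},\qquad Q_0(w)=\{y_0>b\},\qquad Q_\tau(w)=\{y_1-y_0>a-b\}.
$$

Every point of the plane lies in either one or two of these sets. The probability of lying in two is the *slack*

$$
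s(w)=P\{Q_1(w)\}+P\{Q_0(w)\}+P\{Q_\tau(w)\}-1. \tag{3}
$$

The statement $s(w)\ge0$ is the Makarov inequality $1-F_\tau(a-b)\ge F_0(b)-F_1(a)$. In large samples, only windows with small slack can make the band fail.

A window is *tight* on a finite set $\Omega\subset\mathbb R^2$ if each point of $\Omega$ lies in exactly one of the three sets. It then gives each point a label in $\{1,0,\tau\}$.

Given labels $\ell_1,\dots,\ell_J\in\{1,0,\tau\}$, define labelings of $\{1,\dots,J\}$ by

$$
\Pi_{ik}(j)=\begin{cases}\ell_j,&j\le i,\\ k,&j>i,\end{cases}
\qquad 0\le i\le J,\quad k\in\{1,0,\tau\}. \tag{4}
$$

We call this family a *tripod*, and call $\Pi_{0k},\dots,\Pi_{Jk}$ its *leg* $k$. The three legs start at the three constant labelings and meet at $i=J$.

**Theorem 1.**

(i) The points of any finite $\Omega\subset\mathbb R^2$ can be ordered and given labels $\ell_1,\dots,\ell_J$ so that every window tight on $\Omega$ induces one of the labelings (4).

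(ii) Conversely, for any $\ell_1,\dots,\ell_J$, there are $J$ points on which every labeling in (4) is induced by a tight window.

Although windows have two free parameters, the tight ones lie along three paths. Part (ii) shows that there is no further restriction, so the theorem yields lower bounds on the error as well as upper bounds.

## 5. Coverage for the experimental units

### 5.1. The limiting worst case

**Theorem 2.** Under Assumption 1,

$$
\lim_{n\to\infty}\ \sup_P\ e_n^{\mathrm{fp}}(P,g_n)=\alpha,
$$

where the supremum is over all finite populations of size $n$.

**Corollary 1.** Suppose $n_1/n\to\lambda\in(0,1)$ and $0<\alpha<1/2$. The simultaneous coverage of the pooled intervals (2), minimized over all finite populations of size $n$, converges to $1-\alpha$.

Theorem 2 allows ties, arbitrary heterogeneity, and populations that change with $n$ without converging. It therefore also holds after subtracting any prespecified finite covariate adjustment common to all quantiles. For two-sided bands, it reduces the Bonferroni factor from four to two.

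The intuition is as follows. Along legs $0$ and $1$, the fluctuation of the statistic has a smaller covariance than a single Brownian bridge. An inequality of Ehrhard (1983) turns this into a comparison of tail probabilities. In a finite population, the fluctuation on leg $\tau$ is a convex combination of those on the other two legs, so it causes no further errors.

**Remark 1.** The conclusion depends on the statistic. Consider the Stephenson rank sum with parameter $6$, zero effects and distinct outcomes. The pooled interval for $\tau_{(n)}$ fails if either arm's test rejects a zero effect. The two statistics are asymptotically jointly Gaussian (Li and Ding, 2017), with correlation $\mathrm{Corr}\{U^5,-(1-U)^5\}\approx0.43$ for uniform $U$. The limiting error is then $2\alpha\{1-o(1)\}$ as $\alpha\downarrow0$.

### 5.2. Finite samples

The limit in Theorem 2 cannot be replaced by the finite-sample bound $\alpha$.

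**Proposition 1.** Let $n_1=n_0$, let $j\in\{0,\dots,n_1-1\}$, and let $\alpha=\binom{n}{n_1+j+1}/\binom n{n_1}$, so that $g_{n,\alpha}=j/n_1$. Some finite population has

$$
e_n^{\mathrm{fp}}(P,g_{n,\alpha})\ge\Big(1+\frac{j+1}{n_1}\Big)\alpha .
$$

At conventional levels, this lower bound exceeds $\alpha$ by a term of order $n^{-1/2}$. At the smallest attainable level, where $j=n_1-1$, it equals $2\alpha$.

## 6. Coverage for a superpopulation

### 6.1. The limiting worst case

A *weighted tripod* $\mathcal C$ is a tripod with probabilities $\pi_1,\dots,\pi_J$ on its points. Let $u_{ik}$ and $v_{ik}$ be the total probabilities of the points labeled $1$ and $0$ by $\Pi_{ik}$. For independent Brownian bridges $B_1$ and $B_0$, define

$$
X(u,v)=\sqrt{1-\lambda}\,B_1(u)+\sqrt\lambda\,B_0(v). \tag{5}
$$

**Theorem 3.** Under Assumption 1,

$$
\lim_{n\to\infty}\ \sup_P\ e_n^{\mathrm{sp}}(P,g_n)=M_\lambda(\alpha)\equiv\sup_{\mathcal C}\ \Pr\Big\{\max_{i,k}X(u_{ik},v_{ik})>x_\alpha\Big\},
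$$

where the first supremum is over all distributions on $\mathbb R^2$. Moreover,

$$
\alpha<M_\lambda(\alpha)\le2\alpha,\qquad M_{1/2}(\alpha)\le\tfrac32\alpha+\Phi(-2x_\alpha).
$$

The Bonferroni-corrected band thus covers the superpopulation quantiles without further widening, asymptotically and uniformly in $P$. The error exceeds $\alpha$ because the two arms now fluctuate independently, and leg $\tau$ is no longer dominated. The next theorem gives its exact contribution at small levels.

**Theorem 4.** Let $r=\max\{\lambda,1-\lambda\}$. Then

$$
\lim_{\alpha\downarrow0}\frac{M_\lambda(\alpha)}{\alpha}=\kappa(r)\equiv1+\max_{\theta\ge0}H_r(\theta),
$$

where

$$
H_r(\theta)=\Phi(-\theta)+\sqrt r\,e^{-(1-r)\theta^2/2}\{2\Phi(\sqrt r\,\theta)-1\}.
$$

The constant satisfies $3/2\le\kappa(r)<2$, with $\kappa(1/2)=3/2$ and $\kappa(r)\to2$ as $r\to1$.

In a balanced design, each leg of the extremal tripod carries half of a Brownian bridge, and the three legs rarely exceed a high level together. This explains the value $3/2$.

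### 6.2. Fixed continuous distributions

The third leg requires atoms or gaps in the marginal distributions.

**Proposition 2.** Let Assumption 1 hold. Fix $P$ such that $F_1$ and $F_0$ are continuous and each has an interval as its support. Then $\limsup_n e_n^{\mathrm{sp}}(P,g_n)\le\alpha$.

**Remark 2.** Proposition 2 is not uniform in $P$. The limit in Theorem 3 is unchanged if the supremum is restricted to distributions with smooth, positive and bounded marginal densities.

**Remark 3.** Theorem 3 fails if the target is the sharp bound in place of the true quantile function. Let both marginals be uniform on $(0,1)$, so that the sharp lower bound is $\beta-1$. For small $\alpha$, the probability that $L_{g_n}(\beta)>\beta-1$ for some $\beta$ has lower limit at least $c_\lambda\,\alpha\sqrt{\log(1/\alpha)}$, with $c_\lambda>0$. No constant Bonferroni factor suffices for that target.

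## 7. Illustration

Table 1 lists the scaled margin $\sqrt m\,g$ for a one-sided 95% simultaneous band in a balanced experiment. The entries are evaluations of formulas. The DKW margin at overall level $\gamma$ is $\sqrt{\log(2/\gamma)/2}\,(n_1^{-1/2}+n_0^{-1/2})$ (Fava, 2024, Theorem 2).

**Table 1.** Scaled margins at the 95% level.

| Target | Calibration | Guarantee | $\sqrt m\,g$ |
|---|---|---|---|
| Experimental units | Du and Li (2026) | finite-sample | 1.358 (limit) |
| Experimental units | Theorem 2 | uniform asymptotic | 1.224 |
| Superpopulation | DKW in each arm | finite-sample | 1.921 |
| Superpopulation | Theorem 3 | uniform asymptotic | 1.321 |

The sample size needed for a given margin is proportional to the square of the last column. Theorem 2 reduces it by 19%, and Theorem 3 by 53%, in exchange for an asymptotic guarantee. For allocation ratios $1{:}1$, $2{:}1$ and $9{:}1$, the constant $\kappa$ is approximately $1.50$, $1.57$ and $1.78$.

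## 8. Conclusion

The worst-case error of the KS band tends to $\alpha$ for the experimental units, and to between $\alpha$ and $2\alpha$ for a superpopulation. The difference comes from the third leg of the tripod of tight windows. We have not obtained a convergence rate in Theorem 2, or a closed form for $M_\lambda(\alpha)$ at a fixed level.

---

# Supplementary Material

Appendix A1 proves the tripod characterization. Appendix A2 reduces the coverage problem to Gaussian maxima, and Appendix A3 bounds such maxima. Appendices A4–A6 prove the results of Sections 5 and 6.

## A1. Proof of Theorem 1

Give a point the coordinates $(\chi_1,\chi_0,\chi_\tau)=(y_1,-y_0,y_0-y_1)$, and give a window the coordinates $(t_1,t_0,t_\tau)=(a,-b,b-a)$. Both range over all triples with sum zero, and

$$
Q_1=\{\chi_1\le t_1\},\qquad Q_0=\{\chi_0<t_0\},\qquad Q_\tau=\{\chi_\tau<t_\tau\}.
$$

**Proof of (i).** We claim that, for nonempty $\Omega$, some point receives the same label from every tight window whose labeling is not constant.

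For each $k$, let $\omega^k$ minimize $\chi_k$ over $\Omega$. A tight window that uses label $k$ gives that label to $\omega^k$. The claim therefore holds if some label is used by every nonconstant tight window.

Suppose there is no such label. Then for each $k$ there is a tight window $t$ that uses exactly the other two labels, say $i$ and $j$. For this window, $\omega^k\notin Q_k$. Also $\omega^i\in Q_i$ and $\omega^j\in Q_j$, so tightness gives $\omega^i\notin Q_j$ and $\omega^j\notin Q_i$. Hence

$$
\chi_k(\omega^k)+\chi_j(\omega^i)+\chi_i(\omega^j)>t_k+t_j+t_i=0.
$$

The inequality is strict because exclusion from $Q_1$ is strict. Add these inequalities over the three values of $k$. Each of the nine numbers $\chi_i(\omega^j)$, $i,j\in\{1,0,\tau\}$, appears exactly once. Their sum is zero because each point has coordinate sum zero. This contradiction proves the claim.

Put the point from the claim first, and let $\ell_1$ be its label. Windows tight on $\Omega$ remain tight on the other points, which we order and label by induction. A constant labeling of $\Omega$ is some $\Pi_{0k}$. Any other tight labeling gives $\ell_1$ to the first point and has the form (4) on the rest, so it has the form (4) on $\Omega$.

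**Proof of (ii).** Let point $j$ have $\chi_{\ell_j}=-2\cdot16^{-j}$ and its other two coordinates equal to $16^{-j}$. For given $(i,k)$, take $t_k=16^{-i}/2$ and the other two thresholds equal to $-16^{-i}/4$.

If $j\le i$, coordinate $\ell_j$ of point $j$ is strictly below all three thresholds, and its other coordinates are strictly above them. If $j>i$, all its coordinates lie in $[-16^{-i}/8,\,16^{-i}/16]$, so the point belongs to $Q_k$ only. The window is therefore tight and induces $\Pi_{ik}$. ∎

## A2. Reduction to Gaussian maxima

For $w=(a,b)$, define

$$
G_n(w)=\sqrt m\,\{F_1(a)-\hat F^{\mathrm t}(a)\}+\sqrt m\,\{\hat F^{\mathrm c}(b)-F_0(b)\},
$$

and let $T_n=\sup_c\{\hat D(c)-1+F_\tau(c)\}$. By (1) and (3),

$$
\sqrt m\,T_n=\sup_w\{G_n(w)-\sqrt m\,s(w)\}. \tag{A1}
$$

**Lemma A1.** For $g\ge0$, $e_n(P,g)=\Pr(T_n>g)$.

**Proof.** The function $\hat D$ is a supremum of nonincreasing right-continuous functions, so it has both properties. Hence

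$$
L_g(\beta)>c\iff\hat D(c)>1-\beta+g. \tag{A2}
$$

If the band fails at $\beta$, take $c=F_\tau^{-1}(\beta)$. Then $F_\tau(c)\ge\beta$, and (A2) gives $T_n>g$.

Conversely, suppose $\hat D(c)>1-F_\tau(c)+g$. Since $\hat D\le1$, we have $F_\tau(c)>0$. Choose $\beta\in(0,F_\tau(c))$ with $\hat D(c)>1-\beta+g$. Then $F_\tau^{-1}(\beta)\le c<L_g(\beta)$. ∎

For a weighted tripod, let $A_{ik}$ and $C_{ik}$ be the sets labeled $1$ and $0$ by $\Pi_{ik}$. Let $W$ and $W'$ be independent centered Gaussian processes indexed by subsets of $\{1,\dots,J\}$, each with covariance $\pi(A\cap A')-\pi(A)\pi(A')$. They are additive over disjoint sets. Put

$$
G^{\mathrm{fp}}_{ik}=(1-\lambda)W(A_{ik})-\lambda W(C_{ik}),\qquad
G^{\mathrm{sp}}_{ik}=\sqrt{1-\lambda}\,W(A_{ik})+\sqrt\lambda\,W'(C_{ik}).
$$

By Theorem 1(ii), the sets $A_{ik}$ are sublevel sets of one function, so they are totally ordered by inclusion. The same holds for the $C_{ik}$. Thus $(G^{\mathrm{sp}}_{ik})$ has the same joint distribution as $(X(u_{ik},v_{ik}))$. In each setting, define

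$$
\Psi(x)=\sup_{\mathcal C}\Pr\Big(\max_{i,k}G_{ik}>x\Big).
$$

**Lemma A2.** Under Assumption 1, the following hold.

(i) In each setting, $\limsup_n\sup_Pe_n(P,g_n)\le\Psi(x)$ for every $x<x_\alpha$.

(ii) $\liminf_n\sup_Pe^{\mathrm{sp}}_n(P,g_n)\ge\Psi^{\mathrm{sp}}(x_\alpha)$.

**Proof.** For (i), take populations $P_n$ along a subsequence on which the error converges to the upper limit. Write $u(w)=P_n\{Q_1(w)\}$ and $v(w)=P_n\{Q_0(w)\}$, and fix $\eta>0$.

First, we control the oscillation of $G_n$. We can write $G_n(w)=U_n(u(w))+V_n(v(w))$ for processes $U_n$ and $V_n$ on $[0,1]$ whose marginal laws do not depend on $P_n$. In the sp setting, the quantile transformation makes them scaled uniform empirical processes. In the fp setting, they are centered and scaled partial sums of the assignments, with units sorted by increasing $Y(1)$ and by decreasing $Y(0)$, respectively.

Each process converges weakly to a multiple of a Brownian bridge, by Donsker's theorem or its version for sampling without replacement (Billingsley, 1968, Theorem 24.1). Hence $\sup_w|G_n(w)|=O_p(1)$. Moreover, there is $\delta>0$ such that, for large $n$ and with probability at least $1-\eta$,

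$$
|G_n(w)-G_n(w')|\le\eta\quad\text{whenever }|u(w)-u(w')|\le\delta\text{ and }|v(w)-v(w')|\le\delta .
$$

Second, we pass to finitely many windows. Windows with $s(w)>m^{-1/4}$ contribute at most $O_p(1)-m^{1/4}$ to (A1). Cover $[0,1]^2$ by $K$ squares of side $\delta$. For each square, select a window with $s(w)\le m^{-1/4}$ and $(u(w),v(w))$ in that square, if one exists. At least one is selected, because $s\le u+v$ and both $u$ and $v$ can be made small. Allowing repetition, call the selected windows $w_{n1},\dots,w_{nK}$. By Lemma A1,

$$
e_n(P_n,g_n)\le\Pr\Big\{\max_{l\le K}G_n(w_{nl})\ge x_\alpha-2\eta\Big\}+\eta+o(1). \tag{A3}
$$

Third, we extract a tripod. Define the *type* of a point as the vector in $\{0,1\}^{3K}$ recording its membership in the sets $Q_k(w_{nl})$. Along a further subsequence, the distribution of the type under $P_n$ converges to some $\pi$. Since $s(w_{nl})\to0$, a type with positive limiting probability belongs to exactly one of the three sets for each $l$.

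Fix one large $n$, and choose one point of each such type. All $K$ windows are tight on these points. By Theorem 1(i), their labelings belong to one tripod. These labelings depend only on the types, so the same tripod serves for the whole subsequence.

Finally, we take the Gaussian limit. Let $\hat P^{\mathrm t}$ and $\hat P^{\mathrm c}$ be the empirical distributions of the outcome pairs in the two arms. Then

$$
G_n=\sqrt m(P_n-\hat P^{\mathrm t})(Q_1)+\sqrt m(P_n-\hat P^{\mathrm c})(Q_0).
$$

In the sp setting, the two terms are independent. Since $m/n_1\to1-\lambda$ and $m/n_0\to\lambda$, the multinomial central limit theorem shows that $(G_n(w_{nl}))_l$ converges to a vector of coordinates of $G^{\mathrm{sp}}$.

In the fp setting, $nP_n=n_1\hat P^{\mathrm t}+n_0\hat P^{\mathrm c}$. Therefore

$$
G_n=\frac{n_0}{n}W_n(Q_1)-\frac{n_1}{n}W_n(Q_0),\qquad W_n=\sqrt m(\hat P^{\mathrm c}-\hat P^{\mathrm t}).
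$$

The covariance of $W_n(A)$ and $W_n(A')$ is $\{P_n(A\cap A')-P_n(A)P_n(A')\}\,n/(n-1)$. The central limit theorem for multivariate hypergeometric counts (see Li and Ding, 2017) gives convergence to a vector of coordinates of $G^{\mathrm{fp}}$. In both settings, types with limiting probability zero are negligible by Chebyshev's inequality.

The right side of (A3) thus has upper limit at most $\Psi(x_\alpha-3\eta)+\eta$. For small $\eta$ this is at most $\Psi(x)+\eta$, and letting $\eta\downarrow0$ proves (i).

For (ii), fix $\mathcal C$ and let $P$ put its weights on the points from Theorem 1(ii). The corresponding windows have zero slack. By (A1) and the central limit theorem, $\liminf_ne^{\mathrm{sp}}_n(P,g_n)\ge\Pr(\max G^{\mathrm{sp}}_{ik}>x_\alpha)$. Take the supremum over $\mathcal C$. ∎

## A3. Gaussian comparison lemmas

Let $\xi$ be a centered Gaussian vector, not identically zero, whose coordinates have variances at most $\sigma^2$. For a vector $c$, let $\psi(c)=\Phi^{-1}\{\Pr(\xi\le c)\}$, with the inequality read coordinatewise. We use three published facts.

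- **(G1)** The function $\psi$ is concave. This is the inequality of Ehrhard (1983) for convex sets, applied to polyhedra.
- **(G2)** For $t\ge0$, $\psi(c+t\mathbf 1)\ge\psi(c)+t/\sigma$. This is the Gaussian isoperimetric inequality (Borell, 1975).
- **(G3)** The median of $\max_k\xi_k$ is at most its mean $\mu$ (Kwapień, 1994). With (G2), this gives $\Pr(\max_k\xi_k>\mu+t)\le\Phi(-t/\sigma)$ for $t\ge0$.

Singular covariances are covered by writing $\xi$ as a linear image of a standard Gaussian vector. The next lemma is a one-sided analogue of the inequality of Anderson (1955). It follows directly from these facts, and we claim no novelty for it.

**Lemma A3.** Let $\xi$ and $\nu$ be independent centered Gaussian vectors, and let $x>0$. Define $\rho$ and $\rho'$ by $\Phi(\rho)=\Pr(\max_k\xi_k\le x)$ and $\Phi(\rho')=\Pr\{\max_k(\xi_k+\nu_k)\le x\}$. Suppose $\rho'>0$.

(i) We have $\rho\ge\rho'$.

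(ii) If all $\mathrm{Var}(\xi_k)\le1/4$ and $\nu_k=h_k\zeta$, with $\zeta\sim N(0,1)$ and all $h_k\ge h\ge0$, then $\rho\ge\rho'\sqrt{1+4h^2}$.

**Proof.** The case $\xi\equiv0$ is trivial. Otherwise $\psi$ is finite near $x\mathbf1$, so by (G1) it has a supergradient $q$ there. Then

$$
\Phi(\rho')=\mathbb E\,\Phi\{\psi(x\mathbf1-\nu)\}\le\mathbb E\,\Phi(\rho-q^\top\nu)=\Phi\Big(\rho\big/\sqrt{1+\mathrm{Var}(q^\top\nu)}\Big).
$$

This proves (i). Monotonicity of $\psi$ gives $q\ge0$, and (G2) with $\sigma=1/2$ gives $\sum_kq_k\ge2$. In case (ii), therefore, $\mathrm{Var}(q^\top\nu)\ge4h^2$. ∎

Below, $B$ is a Brownian bridge, so that $\Pr(\sup B>x)=e^{-2x^2}$ for $x>0$.

**Lemma A4.** Let $(u_k)$ and $(v_k)$ be finite nondecreasing sequences in $[0,1]$, and let $z_k=(1-\lambda)u_k+\lambda v_k$. With $\zeta\sim N(0,1)$ independent of $X$,

$$
\Big(X(u_k,v_k)+\sqrt{\lambda(1-\lambda)}\,(u_k-v_k)\zeta\Big)_k\overset{d}{=}\big(B(z_k)\big)_k. \tag{A4}
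$$

Consequently, for $x>x_{1/2}$,

$$
\Pr\{\max_kX(u_k,v_k)>x\}\le\Pr\{\max_kB(z_k)>x\}\le e^{-2x^2}.
$$

The bound $e^{-2x^2}$ also holds if $(v_k)$ is nonincreasing instead.

**Proof.** For $j\le k$,

$$
z_j(1-z_k)=(1-\lambda)u_j(1-u_k)+\lambda v_j(1-v_k)+\lambda(1-\lambda)(u_j-v_j)(u_k-v_k).
$$

The two sides of (A4) therefore have the same covariance. Since $e^{-2x^2}<1/2$, Lemma A3(i) gives the inequality. For the last statement, note that $v\mapsto B_0(1-v)$ is also a Brownian bridge. ∎

**Lemma A5.** For $x>0$ and $0<z<1$,

$$
\Pr\Big(\sup_{[0,z]}B>x\Big)=\Phi\Big(\frac{-x}{\sqrt{z(1-z)}}\Big)+e^{-2x^2}\Phi\Big(\frac{x(2z-1)}{\sqrt{z(1-z)}}\Big). \tag{A5}
$$

If $x\to\infty$, and $0\le z_1\le z_2\le1$ vary so that $4x(z_j-1/2)\to y_j\in[-\infty,\infty]$, then

$$
e^{2x^2}\Pr\Big(\sup_{[z_1,z_2]}B>x\Big)\to\Phi(y_2)-\Phi(y_1). \tag{A6}
$$

**Proof.** The process $(1+t)B\{t/(1+t)\}$ is a Brownian motion. Equation (A5) is the Bachelier–Lévy formula for its crossing of the line $x(1+t)$ by time $z/(1-z)$.

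The first term of (A5) is at most $\Phi(-2x)=o(e^{-2x^2})$. This gives (A6) for $z_1=0$, and time reversal gives it for $z_2=1$. In general, writing $p[z,z']$ for the crossing probability on $[z,z']$,

$$
p[0,z_2]-p[0,z_1]\le p[z_1,z_2]\le p[0,z_2]+p[z_1,1]-p[0,1].
$$

After multiplication by $e^{2x^2}$, both bounds converge to $\Phi(y_2)-\Phi(y_1)$. ∎

## A4. Proofs of Theorem 2, Corollary 1 and Proposition 1

**Proof of Theorem 2.** Fix a weighted tripod and $x>x_{1/2}$. Traverse legs $0$ and $1$ in the order

$$
\Pi_{00},\ \Pi_{10},\ \dots,\ \Pi_{J0}=\Pi_{J1},\ \dots,\ \Pi_{11},\ \Pi_{01}.
$$

At each step at most one label changes, either away from $0$ or to $1$. Thus $u$ is nondecreasing and $v$ is nonincreasing. By Lemma A4,

$$
\Pr\Big(\max_{i,\ k\in\{0,1\}}G^{\mathrm{sp}}_{ik}>x\Big)\le e^{-2x^2}. \tag{A7}
$$

For real coefficients $c_{ik}$, put $f=\sum c_{ik}1_{A_{ik}}$ and $f'=-\sum c_{ik}1_{C_{ik}}$. Convexity of the variance gives the bound of Neyman (1923):

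$$
\mathrm{Var}\Big(\sum c_{ik}G^{\mathrm{fp}}_{ik}\Big)=\mathrm{Var}_\pi\{(1-\lambda)f+\lambda f'\}\le(1-\lambda)\mathrm{Var}_\pi f+\lambda\mathrm{Var}_\pi f'=\mathrm{Var}\Big(\sum c_{ik}G^{\mathrm{sp}}_{ik}\Big).
$$

Hence $G^{\mathrm{sp}}$ is distributed as $G^{\mathrm{fp}}$ plus an independent centered Gaussian vector. By Lemma A3(i), (A7) also holds for $G^{\mathrm{fp}}$.

It remains to treat leg $\tau$. With $R_i=\{i+1,\dots,J\}$,

$$
G^{\mathrm{fp}}_{i1}=G^{\mathrm{fp}}_{i\tau}+(1-\lambda)W(R_i),\qquad G^{\mathrm{fp}}_{i0}=G^{\mathrm{fp}}_{i\tau}-\lambda W(R_i).
$$

Thus $G^{\mathrm{fp}}_{i\tau}=\lambda G^{\mathrm{fp}}_{i1}+(1-\lambda)G^{\mathrm{fp}}_{i0}$, and leg $\tau$ does not raise the maximum. We conclude that $\Psi^{\mathrm{fp}}(x)\le e^{-2x^2}$. Lemma A2(i), with $x\uparrow x_\alpha$, bounds the upper limit of the error by $\alpha$.

For the lower limit, take zero effects and distinct outcomes. Then $T_n\ge\hat D(0)$, which has the KS null distribution, and $\Pr\{\hat D(0)>g_n\}\to\alpha$. ∎

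**Proof of Corollary 1.** Let $g=g_{n,\alpha}$. If $\tau_{(k)}<L_g(\beta_k)$, then (A2) and $F_\tau(\tau_{(k)})\ge k/n\ge\beta_k-1/n$ give $T_n>g-1/n$. Conversely, suppose $\hat D(c)>1-F_\tau(c)+g$. Then $k=nF_\tau(c)\ge1$, and $\tau_{(k)}\le c<L_g(\beta_k)$ by (A2).

The error of the pooled intervals therefore lies between $e_n^{\mathrm{fp}}(P,g)$ and $e_n^{\mathrm{fp}}(P,g-1/n)$. Both margins satisfy Assumption 1, so Theorem 2 applies. ∎

**Proof of Proposition 1.** The reflection principle shows that the stated $\alpha$ is the null probability that the KS statistic exceeds $j/n_1$.

Let $Y_i(1)=Y_i(0)=i$ for $i<n$, and let $Y_n(0)=0$ and $Y_n(1)=n$. Then $1-F_\tau(0)=1/(2n_1)$, so $T_n>j/n_1$ whenever $n_1\hat D(0)\ge j+1$. Form a walk from units $1,\dots,n-1$, with step $+1$ for a control unit and $-1$ for a treated unit.

If unit $n$ is a control, the walk ends at $-1$, and the band fails if the walk reaches $j$. If unit $n$ is treated, the walk ends at $1$, and the band fails if the walk reaches $j+1$. In either case, reflection matches these walks with those ending at $2j+1$, of which there are $\binom{n-1}{n_1+j}$. The number of failing assignments is thus at least

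$$
2\binom{n-1}{n_1+j}=\frac{n_1+j+1}{n_1}\binom{n}{n_1+j+1}.
$$

Dividing by $\binom n{n_1}$ completes the proof. ∎

## A5. Proofs of Theorems 3 and 4

Both lower bounds use one construction. For $0<v_*\le1/2$, define the segments

$$
S_1=\{(u,1-u):0\le u\le1\},\quad S_2=\{(u,u):0\le u\le v_*\},\quad S_3=[v_*,1-v_*]\times\{v_*\},
$$

and let $E_j=\{\sup_{S_j}X>x\}$. On $S_1$, $X$ is a Brownian bridge. On $S_2$, it is a Brownian bridge restricted to $[0,v_*]$.

**Lemma A6.** $\Psi^{\mathrm{sp}}(x)\ge\Pr(E_1\cup E_2\cup E_3)$.

**Proof.** Take $2N$ points of weight $v_*/N$ with labels alternating between $1$ and $0$. If $v_*<1/2$, follow them by $N$ points of weight $(1-2v_*)/N$ with label $1$. As $N\to\infty$, the pairs $(u_{ik},v_{ik})$ on legs $0$ and $1$ converge to $S_1$ in Hausdorff distance, and those on leg $\tau$ converge to $S_2\cup S_3$. The result follows from the continuity of $X$ and Fatou's lemma. ∎

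**Proof of Theorem 3.** Let $x>x_{1/2}$. On leg $\tau$, both $u_{i\tau}$ and $v_{i\tau}$ are nondecreasing in $i$. Lemma A4 and (A7) give $\Psi^{\mathrm{sp}}(x)\le2e^{-2x^2}$. If $\lambda=1/2$, then $z_i=(u_{i\tau}+v_{i\tau})/2\le1/2$ on this leg, so (A5) gives

$$
\Psi^{\mathrm{sp}}(x)\le\tfrac32e^{-2x^2}+\Phi(-2x).
$$

For the lower bound, take $v_*=1/2$. Let $\varphi\ge0$ be continuous, vanish outside $(0,1/2)$, and have maximum $3x/4$. With positive probability, both $\sqrt{1-\lambda}\,B_1$ and $\sqrt\lambda\,B_0$ are uniformly within $x/10$ of $\varphi$. On this event $E_2$ occurs and $E_1$ does not. By Lemma A6, $\Psi^{\mathrm{sp}}(x)>\Pr(E_1)=e^{-2x^2}$.

By (G1), $\Phi^{-1}\{1-\Psi^{\mathrm{sp}}(x)\}$ is an infimum of concave functions of $x$. The bounds above show that it is finite on $(x_{1/2},\infty)$, so it is continuous there. The two parts of Lemma A2 now show that the limit exists and equals $\Psi^{\mathrm{sp}}(x_\alpha)=M_\lambda(\alpha)$. ∎

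**Proof of Theorem 4.** Exchanging the labels $0$ and $1$ shows that $M_\lambda=M_{1-\lambda}$, so we assume $1-\lambda=r\ge1/2$. We must prove $e^{2x^2}\Psi^{\mathrm{sp}}(x)\to\kappa(r)$ as $x\to\infty$.

*Step 1: an integral formula.* For $\theta\ge0$, define the nonincreasing function

$$
f_\theta(y)=1\{y\le(2r-1)\theta\}\exp\Big\{-\frac{1-r}{2r}(y+\theta)_+^2\Big\}.
$$

On $[-\theta,(2r-1)\theta]$, substitute $y=rt-(1-r)\theta$ with $|t|\le\theta$. Since $y^2+\frac{1-r}{r}(y+\theta)^2=rt^2+(1-r)\theta^2$, we obtain

$$
\int f_\theta(y)\phi(y)\,dy=H_r(\theta). \tag{A8}
$$

In particular, $H_r(\theta)\le\Phi\{(2r-1)\theta\}$. Also $H_r(0)=1/2$, $H_r(\theta)\to0$ as $\theta\to\infty$, and $H_r(\theta)\to\Phi(\theta)$ as $r\to1$. These facts show that the maximum is attained and give the stated properties of $\kappa$.

*Step 2: the upper bound.* By (A7), it suffices to bound the probability that $X$ exceeds $x$ on leg $\tau$ by $\{\max_\theta H_r(\theta)+o(1)\}e^{-2x^2}$, uniformly over weighted tripods.

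Write $(u_i,v_i)$ for the points of this leg, $z_i=ru_i+(1-r)v_i$ and $y_i=4x(z_i-1/2)$. Put $\theta=4x(1/2-v_J)$. Since $v_i\le v_J$ and $u_i\le1-v_J$,

$$
y_i\le(2r-1)\theta,\qquad u_i-v_i=\frac{z_i-v_i}{r}\ge\frac{y_i+\theta}{4xr}. \tag{A9}
$$

If $\theta\le0$, then all $z_i\le1/2$. Lemma A4 and (A5) give the bound $\{1/2+o(1)\}e^{-2x^2}$, which suffices.

Suppose $\theta>0$. Fix an integer $K$ and let $q_j=\Phi^{-1}(j/K)$. For $j=0,\dots,K-1$, let block $j$ consist of the indices with $q_j\le y_i<q_{j+1}$. Let $p_j$ be the probability that $B$ exceeds $x$ on $\{z\in[0,1]:q_j\le4x(z-1/2)\le q_{j+1}\}$, and write $p_j=\Phi(-\rho_j)$. These numbers do not depend on the tripod. By (A6), $e^{2x^2}p_j\to1/K$, and hence $\rho_j/(2x)\to1$.

Set $h=\sqrt{r(1-r)}\,(q_j+\theta)_+/(4xr)$. Apply Lemma A3 to the decomposition (A4) on block $j$, using part (i) if $h=0$, and part (ii) with (A9) otherwise. The probability that $X$ exceeds $x$ on the block is at most

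$$
\Phi\big(-\rho_j\sqrt{1+4h^2}\big)\le p_je^{-2h^2\rho_j^2}
=p_j\exp\Big\{-\frac{1-r}{2r}(q_j+\theta)_+^2\,\frac{\rho_j^2}{4x^2}\Big\}.
$$

The inequality holds because $e^{t^2/2}\Phi(-t)$ is decreasing. By (A9), the block is empty if $q_j>(2r-1)\theta$.

Now sum over blocks, and use $\sup_{t\ge0}|e^{-ct}-e^{-t}|\to0$ as $c\to1$. Uniformly in $\theta$, the exceedance probability multiplied by $e^{2x^2}$ is at most

$$
\frac1K\sum_{j=0}^{K-1}f_\theta(q_j)+o(1)\le\frac1K+H_r(\theta)+o(1).
$$

The last step uses (A8) and the monotonicity of $f_\theta$, with $f_\theta(-\infty)=1$. Let $x\to\infty$ and then $K\to\infty$.

*Step 3: the three segments.* Fix $\theta\ge0$ and take $v_*=1/2-\theta/(4x)$. Then $e^{2x^2}\Pr(E_1)=1$, and $e^{2x^2}\Pr(E_2)\to\Phi(-\theta)$ by (A6).

For $E_3$, condition on $\sqrt{1-r}\,B_0(v_*)=(1-r)x+t$. This variable has variance $(1-r)\{1-\theta^2/(4x^2)\}/4$. For fixed $t$, its density at that value is

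$$
\frac{2+o(1)}{\sqrt{2\pi(1-r)}}\exp\Big\{-2(1-r)x^2-4xt-\frac{2t^2}{1-r}-\frac{(1-r)\theta^2}{2}\Big\}.
$$

Conditionally, $E_3$ is the event that $B_1$ exceeds $(rx-t)/\sqrt r$ on $[v_*,1-v_*]$. By (A6), this has probability

$$
\{2\Phi(\sqrt r\,\theta)-1+o(1)\}\exp\{-2rx^2+4xt-2t^2/r\}.
$$

Multiply the two displays and use $\int e^{-2t^2/\{r(1-r)\}}dt=\sqrt{\pi r(1-r)/2}$. Fatou's lemma gives

$$
\liminf_{x\to\infty}e^{2x^2}\Pr(E_3)\ge\sqrt r\,e^{-(1-r)\theta^2/2}\{2\Phi(\sqrt r\,\theta)-1\}.
$$

Thus $\liminf e^{2x^2}\sum_j\Pr(E_j)\ge1+H_r(\theta)$.

*Step 4: negligible overlaps.* We use the double-sum method (see Piterbarg, 1996). For $p=(u,v)$ and $p'=(u',v')$, let $d(p,p')=r|u-u'|+(1-r)|v-v'|\le1$. With $\bar u=(u+u')/2$, the variance of $\{B(u)+B(u')\}/2$ is $\bar u(1-\bar u)-|u-u'|/4$. Therefore

$$
\mathrm{Var}\Big\{\frac{X(p)+X(p')}2\Big\}\le\frac{1-d(p,p')}4\le\frac1{4\{1+d(p,p')\}}.
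$$

For $i\ne j$, cut $S_i$ and $S_j$ into pieces of length $x^{-2}$, with at most one shorter piece each. Consider pieces $I\subset S_i$ and $I'\subset S_j$, and let $d(I,I')$ be the smallest value of $d$ between them.

A bridge has expected oscillation $O(1/x)$ on an interval of length $x^{-2}$. The supremum of $\{X(p)+X(p')\}/2$ over $I\times I'$ therefore has mean at most $C/x$. If $X$ exceeds $x$ on both pieces, so does this supremum. By (G3) and finite approximation, for large $x$ this event has probability at most

$$
\Phi\Big(-2(x-C/x)\sqrt{1+d(I,I')}\Big)\le\frac{C'}{x}\,e^{-2x^2}e^{-2x^2d(I,I')}.
$$

The segments have fixed nonparallel directions. If $o$ is the intersection of their lines, then $d(p,p')\ge c(|p-o|+|p'-o|)$ for a constant $c>0$. The sum of $e^{-2x^2d(I,I')}$ over all pairs of pieces is thus bounded, uniformly in $x$, by a product of two convergent geometric series. Hence $\Pr(E_i\cap E_j)=O(e^{-2x^2}/x)$.

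Lemma A6, Step 3 and the Bonferroni lower bound now give $\liminf e^{2x^2}\Psi^{\mathrm{sp}}(x)\ge1+H_r(\theta)$ for every $\theta\ge0$. This matches Step 2. ∎

## A6. Proofs of Proposition 2 and Remarks 2 and 3

**Proof of Proposition 2.** Follow the proof of Lemma A2(i) with $P_n=P$. The selected windows have limits $(u_l,v_l)$, and the limiting Gaussian vector is $(X(u_l,v_l))_l$.

Suppose two selected sequences $w_n=(a_n,b_n)$ and $w_n'=(a_n',b_n')$ have limits with $u'<u$ and $v'<v$. Since $F_1$ and $F_0$ are uniformly continuous, there is $\varepsilon>0$ with $a_n-a_n'\ge\varepsilon$ and $b_n'-b_n\ge\varepsilon$ for large $n$.

A point with $a_n'-\varepsilon<y_1\le a_n'$ lies in $Q_1$ for both windows. If $y_0>b_n$, it also lies in $Q_0(w_n)$. Otherwise $y_1-y_0>a_n'-\varepsilon-b_n\ge a_n'-b_n'$, so it lies in $Q_\tau(w_n')$. Hence

$$
F_1(a_n')-F_1(a_n'-\varepsilon)\le s(w_n)+s(w_n')\to0.
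$$

If $u'>0$, then $0<u'<1$, and $a_n'$ converges to an interior point of the support of $F_1$. The left side would then have a positive limit. Thus $u'=0$.

Similarly, a point with $b_n'<y_0\le b_n'+\varepsilon$ lies in $Q_0$ for both windows, and also in $Q_1(w_n)$ or $Q_\tau(w_n')$. The same argument gives $v'=0$.

Since $X(0,0)=0$, we may discard that point. No remaining point is strictly below another in both coordinates, so they can be ordered with $u$ nondecreasing and $v$ nonincreasing. Lemma A4 and (A3) bound the upper limit of the error by $e^{-2(x_\alpha-3\eta)^2}+\eta$ for small $\eta$. Let $\eta\downarrow0$. ∎

**Details for Remark 2.** The lower bound in Lemma A2(ii) uses finitely many points and windows, and no point lies on a threshold. Add a common $N(0,\sigma^2)$ error to both potential outcomes of each unit, independently across units. The marginal densities become smooth, positive and bounded, while $F_\tau$ is unchanged. For fixed $n$, the values of $\hat F^{\mathrm c}(b)-\hat F^{\mathrm t}(a)$ at those windows are unchanged with probability tending to one as $\sigma\downarrow0$. The same lower bound therefore holds for the restricted supremum. ∎

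**Details for Remark 3.** Apply (A2) with $1-\beta=b-a$. The band exceeds $\beta-1$ for some $\beta$ whenever

$$
\{a-\hat F^{\mathrm t}(a)\}+\{\hat F^{\mathrm c}(b)-b\}>g_n\quad\text{for some }0<a<1/2<b<1.
$$

By Donsker's theorem, this event has lower limiting probability at least $\Pr(\sqrt{1-\lambda}\,R+\sqrt\lambda\,R'>x_\alpha)$, where $R$ and $R'$ are independent copies of $\sup_{[0,1/2]}B$. By (A5), at $t>0$ these variables have tail at least $e^{-2t^2}/2$ and density at least $2te^{-2t^2}$.

Integrate over $R'=\sqrt\lambda\,x_\alpha+t$ for $0\le t\le1$. For small $\alpha$, this gives the lower bound

$$
\sqrt\lambda\,x_\alpha e^{-2x_\alpha^2}\int_0^1e^{-2t^2/(1-\lambda)}\,dt=c_\lambda\,\alpha\sqrt{\log(1/\alpha)}.\qquad∎
$$
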